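# Single-Vertex Metropolis from a Random Start Bisects Dense Planted Graphs within a Constant Factor of the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Jerrum and Sorkin showed that the Metropolis algorithm, at a suitable fixed temperature, finds the planted bisection of a random graph in $\mathcal G_{npr}$ when $p-r\ge n^{-1/6+\varepsilon}$. They asked whether it succeeds for gaps down to about $n^{-1/2}$. We show that it does, for the standard variant that moves one vertex at a time and penalizes unequal sides. Suppose $(p+r)/2$ is bounded away from 0 and 1, and $p-r\ge C\sqrt{(\log n)/n}$. From a uniformly random partition, at a suitable fixed temperature, the algorithm then reaches the unique minimum bisection within $4n\log n$ steps, with probability $1-o(1)$. Apart from the value of $C$, no algorithm can recover the planted bisection for a smaller gap. We do not treat moves that exchange pairs of vertices.

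## 1 Introduction

Simulated annealing at a constant temperature is known as the *Metropolis algorithm*. One temperature must then serve two purposes. It must be high enough for the process to find the neighborhood of the optimum, and low enough for it to settle on the optimum itself. We show that for planted graph bisection both demands can be met until the instance is within a constant factor of being unsolvable.

A graph in $\mathcal G_{npr}$ has two color classes of $n/2$ vertices each. Edges appear independently, with probability $p$ inside a class and $r<p$ between classes. We assume throughout that $(p+r)/2$ is bounded away from 0 and 1. The classes can then be recovered when $p-r$ is a large multiple of $\sqrt{(\log n)/n}$, and cannot be recovered by any method when it is a small multiple [2, 13].

Results for local search have needed much more. Jerrum and Sorkin [10] proved that the Metropolis algorithm succeeds for $p-r\ge n^{-1/6+\varepsilon}$. It takes $O(n^{2+\varepsilon})$ steps, or $O(n^{1+\varepsilon})$ with a modified neighborhood. Carson and Impagliazzo [3] reached gaps of roughly $n^{-1/4}$ for hillclimbing.

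Later work handles smaller gaps, but either stops at partial recovery or assumes a good start. Liu, Mohanty, Raghavendra, Rajaraman and Wu [12] showed that single-vertex dynamics at high temperature achieves constant correlation with the planted solution, in about $n^5$ steps. Rajaraman and Wu [16] sharpened this for Gaussian weights. Zhuo and Gao [20] and Paliy and Sohn [15] prove rapid convergence from a state already correlated with the solution. Langevin dynamics for related continuous models is analyzed in [7, 21].

Our result is Theorem 6.1. It implies that if
$$p-r\ge C\sqrt{(\log n)/n},$$
then the single-vertex Metropolis algorithm at temperature $n(p-r)/(8\log n)$, started at random, finds the planted bisection exactly within $4n\log n$ steps. This covers all the exponents left open in [10], and the gap is of optimal order.

The setting differs from that of [10] in four ways:

- We use the single-vertex moves and quadratic balance penalty of Johnson, Aragon, McGeoch and Schevon [11], in place of pair exchanges.
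- The initial state is uniformly random.
- The density $(p+r)/2$ is bounded away from 0 and 1.
- The failure probability is shown only to be $o(1)$.

The difficulty is the temperature. Near the threshold, holding every vertex in place calls for an inverse temperature of order $\sqrt{\log n}$, measured against the noise in the graph. The noise then behaves like a spin glass at very low temperature, where mixing is exponentially slow [17]. The high-temperature arguments of [12, 16] do not apply, so we follow the process out of equilibrium.

We first show that each vertex behaves like a *test vertex* driven by a Gaussian field and by its own past. This description comes from dynamical mean-field theory [18]; rigorous versions for bounded times include [8, 5, 6]. We need it for logarithmic times, with error nearly $n^{-1/2}$. We next show that the test vertex responds monotonically to its field. Finally we show that enough vertices remain nearly undecided for the planted signal to be amplified. This last step is a quantitative form of marginal stability [14]. Huang and Sellke [9] proved a related statement for Lipschitz and low-degree algorithms by a different method.

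## 2 Annealing Model and Key Notation

### 2.1 Annealing algorithm

Put $\bar p=(p+r)/2$.

- A *state* is a partition $(L,R)$ of the vertices, written as a vector of *spins* $\sigma\in\{\pm1\}^n$.
- Its *cost* is the number of cut edges plus $\frac14\bar p\,(|L|-|R|)^2$.
- A *move* transfers a uniformly random vertex to the other side.

On bisections the cost is just the cut-width. As in [10], a move that raises the cost by $d$ is accepted with probability $1/(1+e^{d/T})$, where $T$ is the temperature. The initial state is uniform on $\{\pm1\}^n$.

### 2.2 Graph model and parameterization

Fix $\eta>0$ and assume $\eta\le\bar p\le1-\eta$. Let $x\in\{\pm1\}^n$ be the vector of colors and $(A_{ij})$ the adjacency matrix. With $s_0^2=\bar p(1-\bar p)$, set
$$Y_{ij}=\frac{A_{ij}-\bar p}{s_0\sqrt n}\quad(i\ne j),\qquad Y_{ii}=0,\qquad \lambda=\frac{(p-r)\sqrt n}{2s_0},\qquad \beta=\frac{s_0\sqrt n}{2T}.$$
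Thus $\mathbf EY_{ij}=\lambda x_ix_j/n$ for $i\ne j$. The *field* at $i$ is $h_i=(Y\sigma)_i$. A step at $i$ gives it spin $\xi\in\{\pm1\}$ with probability $e^{\beta\xi h_i}/(2\cosh\beta h_i)$.

We assume that, for a sufficiently large constant $C_0=C_0(\eta)$,
$$\max\Big\{\frac{C_0}{p-r},\ \frac{n(p-r)}{\log^{3/2}n}\Big\}\le T\le\frac{n(p-r)}{8\log n}.\tag{1}$$
Define $\ell$ by $\beta\lambda=2\ell^2$, and let $g=\lambda\min\{1,\beta\}$. Then (1) gives
$$\log n\le\ell^2\le\log^{3/2}n,\qquad \lambda/\beta\ge4C_0,\qquad \beta\le\ell\le g\le2\ell^2 .\tag{2}$$

On $\mathbf R^n$ we use the inner product $\langle w,w'\rangle=\frac1n\sum w_jw'_j$ and its norm $|w|$. Progress is measured by the *overlap* $m=\langle x,\sigma\rangle$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\eta$ and not on $C_0$. We write $\Pi$ for a quantity bounded by a fixed power of $\log n$, and from now on $\varepsilon$ stands for $\Pi/\sqrt n$. All these symbols may change from one occurrence to the next. An event is *negligible* if it has probability $O(\exp(-\log^3n))$.

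### 2.3 Randomness and the test vertex

Give each vertex a Poisson clock of rate 1, and update it when the clock rings. The successive states form the Metropolis chain. We follow $\sigma(t)$ and $m(t)$ up to time
$$t^*=(\log n)/100 .$$
Let $N_j$ be the number of updates of vertex $j$. Outside a negligible event, $N_j\le\log^3n$ for all $j$.

Let update $a$ occur at time $\tau_a$ and vertex $i(a)$. At that update draw two independent spins $\xi_a,\xi'_a$ from the update distribution. The first is adopted and the second discarded. In field $h$ the pair has probability $q_a(\beta h)$, where
$$q_a(z)=e^{(\xi_a+\xi'_a)z}/(4\cosh^2z).$$
The *record* of a vertex lists its initial spin, its update times and these pairs. The *trajectory* consists of all the records. It determines the signed measures
$$\widehat R(t,\cdot)=\frac1n\sum_{\tau_a\le t}\sigma_{i(a)}(t)\,(\xi_a-\xi'_a)\,\delta_{\tau_a}.$$

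Given a trajectory, the *test vertex* is built from the following independent ingredients: a uniform color $\chi=\pm1$, a uniform initial spin $S(0)$, its own clock, and a centered Gaussian linear functional $Z$ with $\mathbf EZ(w)Z(w')=\langle w,w'\rangle$. Its spin $S$ is updated like that of a real vertex, but in the field
$$H(t)=Z(\sigma(t))+\lambda m(t)\chi+\Xi(t),\qquad \Xi(t)=\beta\int_{[0,t]}S(s-)\,\widehat R(t,ds).$$
We realize the adopted spin as $\operatorname{sgn}(H+\nu)$, with a fresh *noise* $\nu$ satisfying $\Pr[\nu\le z]=1/(1+e^{-2\beta z})$. Write $Q$ for expectation over the test vertex, and $Q_{\pm1}$ when its color is fixed. Its law is unchanged if $\chi$, $S$ and $Z$ all change sign.

Let $S^{s,\pm}$ be the spin process obtained by forcing the value $\pm1$ at time $s$. The *response* is
$$R(t,s)=Q\Big[\operatorname{sech}^2(\beta H(s))\cdot\tfrac12\big(S^{s,+}(t)-S^{s,-}(t)\big)\Big].$$
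Conditioning on an update at time $s$ and averaging over its outcome gives, for each interval $I\subseteq[0,t]$,
$$Q\Big[S(t)\sum_{\tau_a\in I}(\xi_a-\xi'_a)\Big]=\int_IR(t,s)\,ds,\tag{3}$$
where the sum is over updates of the test vertex.

If $\theta\psi(s)$ is added to the field, the log-likelihood of the adopted spins has derivative $\beta\sum_a\psi(\tau_a)(\xi_a-\tanh\beta H(\tau_a))$ at $\theta=0$. The same calculation then gives
$$\frac{d}{d\theta}QS(t)\Big|_{\theta=0}=\beta\int_0^tR(t,s)\psi(s)\,ds.\tag{4}$$

## 3 Typical Trajectories

Fix a vertex $i$ and a horizon $t\le t^*$. Let $P$ be the joint law of the trajectory and the graph $G-i$. Define a second law $P^i$ as follows. The other vertices run the *deleted process*, in which $\sigma_i$ is replaced by 0. The record of $i$ is then that of a test vertex of color $x_i$ for their trajectory. We write $Q^i$ for expectation over this test vertex.

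**Claim 3.1** *Let $W=dP/dP^i$. Outside an event that is negligible under both laws, $|W-1|\le\varepsilon$.*

**Proof** Fix the record of $i$ and all the clocks, with every $N_j\le\log^3n$. Index the updates of $i$ by $a=1,\dots,N$, and the other updates by $b$. Let $z_b$ be $\beta$ times the field at update $b$, omitting the contribution of $i$. Put $J_j=\beta Y_{ij}$ and
$$\omega_j(J)=\prod_{i(b)=j}\frac{q_b(z_b+J\sigma_i(\tau_b))}{q_b(z_b)},\qquad \mathcal L(z)=\prod_{a\le N}q_a(z_a).$$
Integrating out the edges at $i$ gives
$$W=\mathcal N\cdot\frac{\widetilde{\mathbf E}\mathcal L}{\widehat{\mathbf E}\mathcal L},\qquad \mathcal N=\prod_{j\ne i}\mathbf E\,\omega_j(J_j).$$
Under $\widetilde{\mathbf E}$, the argument of $\mathcal L$ is $z_a=\sum_jJ_j\sigma_j(\tau_a)$, where the $J_j$ are independent and their laws are tilted by the $\omega_j$. Under $\widehat{\mathbf E}$, it is the Gaussian vector $(\beta H(\tau_a))_a$, formed from the deleted trajectory with $S=\sigma_i$ and $\chi=x_i$.

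*The factor $\mathcal N$.* Include the updates $b$ in $\mathcal N$ one at a time, in order. Under the deleted process this gives a martingale of mean 1. Since $|J_j|=O(\beta/\sqrt n)$, each tilted mean of $J_j$ is $O((\beta\lambda+\beta^2N_j)/n)$. An update at $j$ therefore multiplies the martingale by $1+O(\ell^2N_j/n)$. Hence
$$\mathbf E(\mathcal N-1)^2=O\Big(\ell^4n^{-2}\sum_jN_j^3\Big).\tag{5}$$
By Azuma's inequality, applied to $\log\mathcal N$, we have $|\mathcal N-1|\le\varepsilon$ except with probability $\exp(-\log^5n)$.

*The tilted moments.* Put $\zeta_b=\xi_b+\xi_b'-2\tanh z_b$ and
$$U_j=\sum_{i(b)=j}\sigma_i(\tau_b)\zeta_b,\qquad D_j=N_j\sum_{i(b)=j}\big(|\zeta_b|+\operatorname{sech}^2z_b\big).$$
Since $(\log q_b)'(z_b)=\zeta_b$ and $(\log q_b)''=-2\operatorname{sech}^2$, we have $\omega_j(J_j)=1+J_jU_j+O(J_j^2D_j)$.

Before tilting, the first three moments of $J_j$ are $\beta\lambda x_ix_j/n$, $\beta^2(1+\vartheta x_ix_j)/n$ and $\kappa_3\beta^3n^{-3/2}+O(\Pi/n^2)$. Here $\vartheta=O(\lambda/\sqrt n)$ and $\kappa_3=(1-2\bar p)/s_0$ do not depend on $j$. After tilting, up to errors $O(\Pi/n^2)$, the mean, variance and third central moment are therefore
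$$\frac{\beta\lambda x_ix_j+\beta^2U_j}{n}+O\Big(\frac{\beta\ell^2D_j}{n^{3/2}}\Big),\qquad \frac{\beta^2(1+\vartheta x_ix_j)}n+O\Big(\frac{\beta^3D_j}{n^{3/2}}\Big),\qquad\frac{\kappa_3\beta^3}{n^{3/2}}.\tag{6}$$

Let $\delta_a,\delta_{aa'},\delta_{aa'a''}$ be the differences between the first three cumulants of $z$ under $\widetilde{\mathbf E}$ and under $\widehat{\mathbf E}$. By (6), the last two are $O(\varepsilon)$. Writing $e_b=\sigma_{i(b)}(\tau_a)\sigma_i(\tau_b)$, the first is
$$\delta_a=\frac{\beta^2}n\Big[\sum_{\tau_b\le\tau_a}2e_b(\xi'_b-\tanh z_b)+\sum_{\tau_b>\tau_a}e_b\zeta_b\Big]+O\Big(\frac{\beta\ell^2\sum_jD_j}{n^{3/2}}+\frac\Pi n\Big).\tag{7}$$
In the deleted process, the first sum has independent centered terms once $G-i$ and the adopted spins are given. The second sum is a martingale. So all $|\delta_a|\le\varepsilon$, except with probability $\exp(-\log^5n)$.

*Comparison with the Gaussian.* We use Lindeberg's method. Every partial derivative of $\mathcal L$ of order at most 6 is $O(\mathcal L)$, and $\log\mathcal L$ is 4-Lipschitz in each coordinate. Replace the centered $J_j$, one at a time, by Gaussians of variance $\beta^2/n$, and then shift the mean by $-\delta_a$.

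By (6), one replacement changes the expectation of $\mathcal L$, or of a derivative of order at most 3, by at most $\Pi n^{-3/2}$ times the current expectation of $\mathcal L$. At every stage, these expectations therefore lie within $\varepsilon\widehat{\mathbf E}\mathcal L$ of their final values. Now repeat the replacements for $\mathcal L$, keeping the second- and third-order Taylor terms. This gives
$$\widetilde{\mathbf E}\mathcal L=\widehat{\mathbf E}\Big[\mathcal L+\sum\delta_a\partial_a\mathcal L+\tfrac12\sum\delta_{aa'}\partial_{aa'}\mathcal L+\tfrac16\sum\delta_{aa'a''}\partial_{aa'a''}\mathcal L\Big]+O\Big(\frac\Pi n\Big)\widehat{\mathbf E}\mathcal L.\tag{8}$$
So $|W-1|\le\varepsilon$ outside the exceptional events above.

Finally, for each of the $2\cdot4^N$ choices of spins in the record of $i$, the density relative to the deleted process is at most $\mathcal N$ under $P$ and at most 1 under $P^i$. By (5) and Cauchy–Schwarz, the exceptional events are negligible under both laws. ■

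For a function $\varphi$ of a color and a record, let $\varphi_i$ be its value at vertex $i$, and put $\Delta(\varphi)=\frac1n\sum_i\varphi_i-Q\varphi$. The next argument follows the pattern of Stein's method for concentration [4].

**Claim 3.2** *If $|\varphi|\le\Pi$, then $|\Delta(\varphi)|\le\varepsilon$ with probability at least $1-n^{-20}$.*

**Proof** Deleting $i$ from the trajectory shifts $\beta H$ by $O(\ell^2(1+N_i)/n)$ and removes an independent Gaussian term of variance $\beta^2/n$. So the probability of a test record with $N$ updates changes by a factor
$$\exp\big(O(\ell^2N^2(1+N_i)/n)\big).\tag{9}$$
Let $\Delta^i$ be $\Delta=\Delta(\varphi)$ computed with $i$ deleted. Outside a negligible event, both $|\Delta-\Delta^i|$ and $|Q_{x_i}\varphi-Q^i\varphi|$ are at most $\Pi/n$.

The colors are balanced, and $\varphi_i-Q^i\varphi$ has mean zero under $P^i$ given the other records. Hence, for any function $\psi$,
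$$\begin{aligned}\mathbf E[\Delta\psi(\Delta)]&=\frac1n\sum_i\mathbf E\big[(\varphi_i-Q_{x_i}\varphi)\psi(\Delta)\big],\\ \mathbf E\big[(\varphi_i-Q^i\varphi)\psi(\Delta^i)\big]&=\mathbf E_{P^i}\big[(W-1)(\varphi_i-Q^i\varphi)\psi(\Delta^i)\big].\end{aligned}\tag{10}$$
Take $\psi(z)=z^{2k-1}$ with $k=\lceil\log n\rceil$, and let $\mu=\|\Delta\|_{2k}$. Claim 3.1 gives
$$\mu^{2k}\le\frac\Pi n\Big(\mu+\frac\Pi n\Big)^{2k-2}+\varepsilon\Big(\mu+\frac\Pi n\Big)^{2k-1}+n^{-2k}.$$
Thus $\mu\le\varepsilon$, and Markov's inequality completes the proof. ■

**Definition 3.3** *A trajectory is* typical *if the following hold for all $s,t,t'\le t^*$ and all intervals $I\subseteq[0,t]$:*

*(a) $|\langle\sigma(s),\sigma(t)\rangle-Q[S(s)S(t)]|\le\varepsilon$;*

*(b) $|m(t)-Q[\chi S(t)]|\le\varepsilon$;*

*(c) $|\widehat R(t,I)-\int_IR(t,s)\,ds|\le\varepsilon$;*

*(d) $|\frac1n\sum_jx_j\sigma_j(s)\sigma_j(t)|\le\varepsilon$ and $|\frac1n\sum_j\sigma_j(s)\sigma_j(t)\sigma_j(t')|\le\varepsilon$.*

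**Corollary 3.4** *The trajectory is typical with probability $1-O(n^{-10})$.*

**Proof** Apply Claim 3.2 at times that are multiples of $1/n$. For (c) use (3), discarding records with more than $\log^3n$ updates. The test-vertex averages corresponding to (d) vanish by symmetry. Between consecutive grid times, all the quantities change by at most $\Pi/n$ outside a negligible event. ■

## 4 Progress of Annealing: Monotonicity

Let $u^*=u^*(\eta)\ge10$ be the constant fixed in Subsection 6.3. Call a trajectory *confined* if $|m(t)|\le u^*/g$ for all $t\le t^*$. Our aim is to show that confinement is unlikely.

In this section and the next, fix a typical confined trajectory. Probabilities and expectations refer to the test vertex.

Put $\mathbf r(t)=\beta\int_0^tR(t,s)\sigma(s)\,ds$. Gaussian integration by parts and (4) give
$$\mathbf E[S(t)Z(w)]=\langle\mathbf r(t),w\rangle\quad\text{for all }w,\tag{11}$$
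so $|\mathbf r(t)|\le1$. Since $S$ is piecewise constant, (c) gives
$$\Big\|\Xi(t)-\beta\int_0^tR(t,s)S(s)\,ds\Big\|_2\le\varepsilon.\tag{12}$$
With (a), this implies $\|\Xi(t)\|_2\le2$. Confinement and Jensen's inequality now yield
$$\|H(t)\|_2\le C\max\{1,1/\beta\},\qquad \mathbf E\operatorname{sech}^2\beta H(t)\ge e^{-2\beta\mathbf E|H(t)|}=n^{-o(1)}.\tag{13}$$

The interactions $Y_{ij}$ have both signs, so the Metropolis process is not monotone. The test vertex, however, very nearly is.

**Claim 4.1** *For $0\le s\le t\le t^*$ we have $R(t,s)\ge n^{-0.02}$.*

**Proof** Suppose the bound holds whenever $t<t'$, and consider $t<t'+n^{-1/4}$. Let $\mathcal E$ be the event that the test vertex has an update in $(s,s+n^{-1/4}]$ or in $[t',t]$, or more than $\log^3n$ updates in all. Then $\Pr[\mathcal E]\le3n^{-1/4}$.

Outside $\mathcal E$, the order $S^{s,+}\ge S^{s,-}$ persists until time $t$. Indeed, suppose it holds up to some update. The two spins differ by 2 throughout $[s,s+n^{-1/4}]$. By (c) and the induction hypothesis, the two fields at that update differ by at least
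$$\beta\big(2n^{-0.02}n^{-1/4}-\varepsilon\big)>0,$$
so the update preserves the order.

With probability $e^{-(t-s)}\ge n^{-0.01}$, independently of $H(s)$, there is no update in $(s,t]$. By (13), therefore, $R(t,s)\ge n^{-0.01-o(1)}-3n^{-1/4}\ge n^{-0.02}$. ■

Define
$$\gamma(t)=\tfrac12\mathbf E\big[\tanh\beta\chi H(t)-\tanh\beta(\chi H(t)-2\lambda m(t))\big],\qquad \bar m(t)=\int_0^te^{-(t-s)}\gamma(s)\,ds.$$

**Claim 4.2** *If $m(s)\ge-\varepsilon$ for all $s<t$, then $m(t)\ge\bar m(t)-\varepsilon$, with a possibly larger $\varepsilon$.*

**Proof** Run two test vertices $S^+,S^-$, of colors $+1$ and $-1$, with all other randomness shared. We may assume they have at most $\log^3n$ updates. While $S^+\ge S^-$, Claim 4.1 and (c) give
$$\beta(H^+-H^-)\ge2\beta\lambda m-\varepsilon\ge-\varepsilon.$$
Thus the order fails before time $t$ with probability at most $\varepsilon$. For $s<t$ it follows that
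$$\mathbf E\tanh\beta H^-(s)\le\mathbf E\tanh\beta(H^+(s)-2\lambda m(s))+\varepsilon .$$
Conditioning on the time of the last update gives
$$\mathbf E[\chi S(t)]=\tfrac12\int_0^te^{-(t-s)}\,\mathbf E[\tanh\beta H^+(s)-\tanh\beta H^-(s)]\,ds.$$
By symmetry $H^+$ has the law of $\chi H$. Now apply (b). ■

Since $\bar m'=\gamma-\bar m$, the overlap grows if $\gamma$ is on average a large multiple of $m$. Informally, $\gamma/m$ is $\lambda$ times the density of $H$ near zero. We next show that this density is on average at least $c/\beta$, which suffices because $\lambda/\beta\ge4C_0$.

## 5 Undecided Vertices

In this section assume $\beta\ge1$, so that $\lambda|m|\le u^*$. Let $f(s)\le1$ be the expected rate at which $S$ changes sign at time $s$. Then $\Pr[S(s)H(s)\le0]\le2f(s)$. For integers $1\le j\le t^*$ put
$$\Phi_j=\beta^{-2}+\int_{j-1}^jf .$$
Call $j$ a *peak* if $\Phi_i\le e^{|i-j|/4}\Phi_j$ for all $i$. If $j\le t^*-1$ is a peak, call $t\in[j,j+1]$ *good* if $f(t)\le3\Phi_j$. By Markov's inequality, at least half of that interval is good.

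**Lemma 5.1** *If $t\in[j,j+1]$ is good and $m(t)\ge0$, then $\gamma(t)\ge c\lambda m(t)\sqrt{\Phi_j}$.*

Fix such a $t$ and write $\Phi=\Phi_j$. Call a quantity *tiny* if it is $O(n^{-c})$. Since $\Phi\ge1/\Pi$, tiny errors will be harmless.

### 5.1 Revealing the Gaussian field

We reveal $Z$ along an increasing chain of subspaces, in the spirit of Bolthausen [1]. Divide $[0,t^*]$ into $\lceil n^{0.01}\rceil$ equal parts by points $0=s_1<\dots<s_K=t^*$. Let $P_k$ be the projection onto $V_k=\operatorname{span}\{\sigma(s_1),\dots,\sigma(s_k)\}$, with $V_0=\{0\}$. Put
$$\alpha_k(s)=|\sigma(s)-P_k\sigma(s)|^2,\qquad B_k(s)=|\mathbf r(s)-P_k\mathbf r(s)|.$$
Both are nonincreasing in $k$. By (a), $|\sigma(s)-\sigma(s')|^2\le4|s-s'|+\varepsilon$, so both are tiny at $k=K$. Let $\mathcal F_k$ be generated by $\chi$, $S(0)$, the clock, the noises, and the restriction of $Z$ to $V_k$.

**Claim 5.2** *Let $0\le k<K$. Outside an event of tiny probability, $S$ agrees on $[0,s_{k+1}]$ with an $\mathcal F_k$-measurable process, and for all $s$,*
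$$H(s)=X_k(s)+\sqrt{\alpha_k(s)}\,Z_k(s)+e_k(s).$$
*Here $X_k(s)$ is $\mathcal F_k$-measurable, $Z_k(s)$ is standard normal and independent of $\mathcal F_k$, and $\|e_k(s)\|_2\le B_{k+1}(s)+\text{tiny}$. Moreover, some $\mathcal F_k$-measurable sign $\pi$ satisfies $\Pr[\pi\ne S(s)]\le\alpha_{k+1}(s)+\text{tiny}$.*

**Proof** For $w=\sum_l c_l\sigma(s_l)$ put $S[w]=\sum_l c_lS(s_l)$. We first bound the coefficients. For $l\ge2$, consider the event that the last update before $t^*$ falls in $(s_{l-1},s_l]$. The variance of its outcome, together with (13), gives
$$\mathbf E\,S[w]^2\ge n^{-0.03}\Big(\sum_{l'\ge l}c_{l'}\Big)^2.$$
The event of no update gives the same bound for $l=1$. By (a), $\big|\mathbf ES[w]^2-|w|^2\big|\le\varepsilon(\sum|c_l|)^2$. Together these imply $\sum|c_l|\le n^{0.03}|w|$. In particular $S[w]$ is well defined.

By (a) and (12), up to tiny errors,
$$\|S(s)-S[P_l\sigma(s)]\|_2^2=\alpha_l(s),\qquad\|\Xi(s)-S[P_l\mathbf r(s)]\|_2=B_l(s).\tag{14}$$

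On $[0,s_{k+1}]$, let $S'$ be the test vertex driven by $Z(P_k\sigma(s))$ in place of $Z(\sigma(s))$. It is $\mathcal F_k$-measurable. For $k\ge1$, $\alpha_k$ is tiny on this interval, so $S'=S$ there except with tiny probability. For $k=0$ the interval is a point. Now take
$$X_k=Z(P_k\sigma)+\lambda m\chi+S'[P_{k+1}\mathbf r],\qquad e_k=\Xi-S[P_{k+1}\mathbf r],\qquad\pi=\operatorname{sgn}S'[P_{k+1}\sigma].\qquad\blacksquare$$

For $\sqrt\Phi\le y\le1$, let $k(y)$ be the least $k\ge1$ with $\alpha_k(s)\le y^2$. Apply Claim 5.2 at $k(y)-1$, and split its Gaussian term into two independent parts, one of variance $y^2$. This gives the *decomposition at scale $y$*, valid up to tiny errors:
$$H(s)=X+yZ'+e,\qquad\|e\|_2\le B_{k(y)}(s),\qquad\Pr[\pi\ne S(s)]\le y^2.\tag{15}$$
The standard normal $Z'$ is independent of $(X,\chi,\pi)$. At scale 1 we have $|X|\le u^*+1$.

### 5.2 Upper bounds

For $s\le t$ put $F(s)=\Phi e^{(t-s)/4}$ and $a_k(s)=\alpha_k(s)+F(s)$. Since $j$ is a peak, $\int_\tau^tf\le CF(\tau)$. For $\tau\le s\le t$, property (a) then gives $|\sigma(s)-\sigma(\tau)|^2\le CF(\tau)$, and so $a_k(\tau)\le Ce^{(s-\tau)/4}a_k(s)$. Consequently
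$$\int_0^se^{-(s-\tau)}\big(a_k(\tau)+f(\tau)\big)\,d\tau\le Ca_k(s).\tag{16}$$
Let $A\ge1$ be the least number such that $B_k(s)\le Aa_k(s)$ for all $k$ and all $s\le t$. We shall see that $A=O(1)$.

**Claim 5.3** *For $s\le t$ and $y^2\ge F(s)$, we have $\Pr[|H(s)|\le y]\le C(A^2y^2+f(s))$.*

**Proof** Write $\Theta=A^2y^2+f(s)$. Let $M\ge1$ be the least number such that $\Pr[|H|\le y]\le M\Theta$ for all $y^2\ge F(s)$. Only $y\le1$ needs attention.

Use (15), and put $\widetilde H=X+yZ'$. For $0<\theta\le1$, Chebyshev's inequality gives $\Pr[|H-\widetilde H|>\theta y]\le C\Theta/\theta^2$. So for $\rho\ge1$,
$$\Pr[|X|\le\rho y]\le2\Pr[|\widetilde H|\le2\rho y]\le CM\rho^2\Theta.\tag{17}$$
Summing the Gaussian density over ranges of $|X|$, we obtain
$$\Pr[|\widetilde H|\le\theta y]\le C\theta M\Theta,\qquad\Pr[|\widetilde H|\le2y,\ |X|>\rho y]\le Ce^{-\rho}M\Theta.\tag{18}$$

When $|X|\le\rho y$, the sign of $\widetilde H$ is hard to predict. Precisely,
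$$\begin{aligned}\Pr[Z'>\rho]\,\Pr[|X|\le\rho y]&\le\Pr[\operatorname{sgn}\widetilde H\ne\pi]\\&\le\Pr[\pi\ne S]+\Pr[SH\le0]+\Pr[|H-\widetilde H|>\theta y]+\Pr[|\widetilde H|\le\theta y]\\&\le C\Theta/\theta^2+C\theta M\Theta.\end{aligned}$$
Choose the constant $\rho$ large, and then the constant $\theta$ small. With (18), this gives $\Pr[|H|\le y]\le(M/2+C)\Theta$. Hence $M=O(1)$. ■

Thus (17) and (18) hold with $M=O(1)$. The proof of (17) applies equally to $X=X_k(s)$ and $y^2=a_k(s)$.

**Claim 5.4** *We have $A=O(1)$. If $s\le t$, $k<K$, and some $\mathcal F_k$-measurable sign $\pi$ has $\Pr[\pi\ne S(s)]\le D$, then*
$$B_k(s)\le C\,a_k(s)^{0.2}D^{0.8}+\text{tiny}.$$

**Proof** Write $a=a_k(s)$. We discard the exceptional event of Claim 5.2, which contributes a tiny amount to $B_k(s)$.

Let $\tau$ be the last update before $s$, and $\nu$ its noise. If $\tau>s_{k+1}$, put
$$\pi_0=\operatorname{sgn}(X_k(\tau)+\nu),\qquad\rho_*=|X_k(\tau)+\nu|/\sqrt{a_k(\tau)}.$$
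Otherwise $S(s)$ is determined by $\mathcal F_k$; let $\pi_0$ be that value, and set $\rho_*=\infty$. Both $\pi_0$ and $\rho_*$ are $\mathcal F_k$-measurable.

The time $\tau$ has density $e^{-(s-\tau)}$. Conditioning on a value $\tau>s_{k+1}$ does not change the joint law of $X_k(\tau)$, $Z_k(\tau)$ and $e_k(\tau)$. The noise is independent of these, and $\mathbf E\nu^2=O(\beta^{-2})=O(\Phi)$. So (16) and (17) give, for $\rho\ge1$,
$$\Pr[\rho_*\le\rho]\le CA^2\rho^2a.$$
If $S(s)\ne\pi_0$, then either $|Z_k(\tau)|\ge\rho_*/2$ or $|e_k(\tau)|\ge\rho_*\sqrt{a_k(\tau)}/2$. For the first possibility, sum the last display over dyadic ranges of $\rho_*$. For the second, use Chebyshev's inequality and (16). The result is
$$\Pr[S(s)\ne\pi_0,\ \rho_*>\rho]\le CA^2a/\rho^2.$$

Let $\pi'$ equal $\pi$ when $\rho_*\le\rho$, and $\pi_0$ otherwise. By (11), for some unit vector $w\perp V_k$,
$$B_k(s)=\mathbf E[(S(s)-\pi')Z(w)].$$
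If an event $\mathcal E$ is contained in $\mathcal E'\in\mathcal F_k$, then Hölder's inequality and independence give
$$\mathbf E\big[|Z(w)|\mathbf 1_{\mathcal E}\big]\le C\Pr[\mathcal E]^{0.9}\Pr[\mathcal E']^{0.1}.$$
Apply this with $\mathcal E'=\{\rho_*\le\rho\}$, and with $\mathcal E'=\{2^l\rho<\rho_*\le2^{l+1}\rho\}$ for each $l\ge0$. We obtain
$$B_k(s)/a\le C(D/a)^{0.9}(A\rho)^{0.2}+CA^2\rho^{-1.6}+\text{tiny}.$$

By Claim 5.2, the value $D=2a$ is always available. Taking $\rho=A^2$ then shows that $A\le CA^{0.6}$, so $A=O(1)$. The stated bound follows at once when $D>a$, and by taking $\rho=(a/D)^{1/2}$ when $D\le a$. ■

### 5.3 The lower bound

From now on all quantities are evaluated at the good time $t$. We show that a shortage of small fields at one scale would force a shortage at a larger scale. At scale 1 a shortage is impossible.

**Claim 5.5** *There are constants $\kappa>0$ and $C_1\ge1$ such that, whenever $C_1\sqrt\Phi\le y\le1$ and $0\le v\le y$,*
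$$\Pr[|H-v\chi|\le y]>\kappa y^2.$$

**Proof** Let $\kappa$ be sufficiently small, and take $C_1=\sqrt{3/\kappa}$, so that $f\le\kappa y^2$. Suppose the inequality fails at $y$. Put
$$H'=H-v\chi,\qquad\Lambda=\kappa^{-0.01},\qquad z=\min\{\Lambda y,1\}.$$

We first prove by downward induction that
$$B_k\le\kappa^{2/3}y^2\qquad\text{for }k(z)\le k\le K.\tag{19}$$
This holds at $k=K$. Assume it at $k+1$, and put $X'=X_k-v\chi$ and $\widetilde H=X'+\sqrt{\alpha_k}Z_k$. Chebyshev's inequality and the assumed failure give
$$\Pr[|H'-\widetilde H|>y/2]\le\kappa y^2,\qquad\Pr[|\widetilde H|\le y/2]\le2\kappa y^2.\tag{20}$$
When $|H'|>y$, the fields $H$ and $H'$ have the same sign. Hence $\Pr[S\ne\operatorname{sgn}\widetilde H]\le4\kappa y^2$.

The overshoot of a standard normal beyond a nonnegative level is stochastically dominated by the absolute value of a standard normal. Since $\sqrt{\alpha_k}\le\Lambda y$, it follows that
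$$\Pr[\operatorname{sgn}\widetilde H\ne\operatorname{sgn}X']\le C\Lambda\Pr[|\widetilde H|\le y/2].$$
So Claim 5.4 applies with $\pi=\operatorname{sgn}X'$ and $D=C\Lambda\kappa y^2$. It gives $B_k\le C\Lambda^{1.2}\kappa^{0.8}y^2\le\kappa^{2/3}y^2$, which proves (19).

Now take the decomposition at scale $z$, and redefine $X'=X-v\chi$ and $\widetilde H=X'+zZ'$. By (19), the bounds (20) still hold. If $z=1$, then $X'$ is bounded, so $\Pr[|\widetilde H|\le y/2]\ge cy$. This contradicts (20).

Otherwise $z=\Lambda y$. Put $y'=\sqrt\Lambda\,y<1$. When $|X'|\le\sqrt\Lambda\,z$, the conditional density of $\widetilde H$ varies by a bounded factor on $[-2y',2y']$. The remaining values of $X'$ are covered by (18). Hence
$$\Pr[|H'|\le y']\le\kappa y^2+C\sqrt\Lambda\,\kappa y^2+Ce^{-\sqrt\Lambda}\Lambda^2y^2\le\kappa y'^2 .$$
So the inequality also fails at $y'$. Repeating the argument eventually leads to the case $z=1$. ■

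**Proof of Lemma 5.1** Put $v=\min\{\lambda m,1\}\ge\lambda m/u^*$, and let
$$\Psi(z)=\tfrac12\big[\tanh\beta z-\tanh\beta(z-2v)\big]\in[0,\beta v].$$
Since $\gamma\ge\mathbf E\Psi(\chi H)$, it suffices to show that $\mathbf E\Psi(\chi H)\ge cv\sqrt\Phi$. Recall that $\beta^{-2}\le\Phi\le2$.

If $v\ge C_1\sqrt\Phi$, then $\Psi\ge c$ on $[0,2v]$, and Claim 5.5 with $y=v$ gives the result. So assume $v<C_1\sqrt\Phi$. There are constants $C_2$ and $c_2\le1$ with
$$\Pr[|H|\le C_2\sqrt\Phi]\ge c_2\Phi.\tag{21}$$
This follows from Claim 5.5 if $C_1\sqrt\Phi\le1$, and from (13) otherwise. If $\Phi\le2\beta^{-2}$, then $\Psi(\chi H)\ge c\beta v$ on the event in (21), and we are done.

In the remaining case $\int_{j-1}^jf\ge\Phi/2$. Choose a grid point $s_k\in[j-1,t)$ with
$$c_2\Phi/8\le\int_{s_k}^tf\le c_2\Phi/4.$$
Then $\alpha_k\le C\Phi$ by (a).

We also have $\alpha_k\ge c\Phi$. The interval $(s_k,t]$ has length at most 2, so $S$ changes sign in it with probability at least $\frac13\int_{s_k}^tf$. After the first change there is no further update with probability at least $e^{-2}$. Thus $\Pr[S(t)\ne S(s_k)]\ge c\Phi$. On the other hand, given any history up to $s_k$, we have $S(t)=S(s_k)$ with probability at least $e^{-2}$. So the expected conditional variance of $S(t)$ is at least $c\Phi$, and (14) gives the bound.

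Let $H^\circ$ be the field at time $t$ computed as though $S$ were constant after $s_k$. Then $\Pr[H^\circ\ne H]\le c_2\Phi/4$. Outside an event of tiny probability, $H^\circ=X+\sqrt{\alpha_k}Z_k$ with $X$ being $\mathcal F_k$-measurable.

As in (17), Claim 5.3 gives $\Pr[|X|\le\rho\sqrt\Phi]\le C\rho^2\Phi$ for $\rho\ge1$. As in (18), for a large constant $\rho$, the values $|X|>\rho\sqrt\Phi$ account for at most $c_2\Phi/4$ of the probability in (21). Hence $\Pr[|X|\le\rho\sqrt\Phi]\ge c_2\Phi/4$.

It follows that $\chi(X+\sqrt{\alpha_k}Z_k)$ has density at least $c\sqrt\Phi$ on $[-1/\beta,\,2v+1/\beta]$. The integral of $\Psi$ over this interval is at least $cv$. Finally, $H^\circ$ is independent of the event that $(s_k,t]$ contains no update, and on that event $H=H^\circ$. Therefore
$$\mathbf E\Psi(\chi H)\ge e^{-2}\,\mathbf E\Psi(\chi H^\circ)\ge cv\sqrt\Phi-\beta v\cdot\text{tiny}.\qquad\blacksquare$$

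## 6 Progress of Annealing: Detailed Analysis

**Theorem 6.1** *For every $\eta>0$ there is a constant $C_0$ with the following property. Let $p>r$ and $\eta\le(p+r)/2\le1-\eta$, let $T$ satisfy (1), and select $G\in\mathcal G_{npr}$. Run the single-vertex Metropolis process of Subsection 2.1 at constant temperature $T$, from a uniformly random partition. With probability $1-o(1)$, the planted bisection is the unique minimum bisection of $G$, and the process reaches it within $4n\log n$ steps.*

*In particular, $T=n(p-r)/(8\log n)$ works whenever $p-r\ge\sqrt{8C_0(\log n)/n}$.*

**Proof** By Lemma 6.4 below, with probability $1-o(1)$ we have $|m|>u^*/g$ at some time up to $t^*$. With probability $1-o(1)$, at most $2nt^*$ steps have been made by then. Lemma 6.5 completes the proof. ■

The overlap passes through three regimes.

1. It starts at order $n^{-1/2}$, below the errors allowed in Definition 3.3. A sharper estimate, valid for a short time, shows that it outgrows them.
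2. It then grows to $u^*/g$, by the results of Sections 4 and 5.
3. From there the signal dominates the noise, and a drift argument suffices.

Replacing $x$ by $-x$ where necessary, we take the overlap to be positive at the start of each regime.

### 6.1 Small overlap

Put $t_1=\ell^{0.1}/g\le\ell^{-0.9}$, and let $\Delta(t)=m(t)-m(0)-Q[\chi S(t)]$.

**Claim 6.2** *For $t\le t_1$ we have $\mathbf E|\Delta(t)|=O(\ell^{-1/4}/\sqrt n)$, where the expectation is over the graph and the trajectory.*

**Proof** We first refine Claim 3.1 for horizons up to $t_1$, omitting negligible events from all expectations. Since $P^i\le2P$ outside such an event, the conclusions of Claim 3.2 and Corollary 3.4 are available for the deleted process.

The vertices with $N_j\ge2$ contribute $O(nt_1^2)$ to $\mathbf E\sum_jD_j$. For a first update $b$,
$$\mathbf E\big[|\zeta_b|+\operatorname{sech}^2z_b\big]\le3\,\mathbf E\operatorname{sech}^2z_b=6\Pr[\xi_b\ne\xi'_b].$$
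At its first update, the field of the test vertex is a standard normal plus an independent shift. Its two spins therefore differ with probability $O(\min\{1,1/\beta\})$. Claim 3.2 now gives
$$\mathbf E\sum_jD_j\le Cnt_1\big(\min\{1,1/\beta\}+t_1\big)+\Pi\sqrt n.$$

Substitute this in (5), (6) and (7). Bound the two sums in (7) by their second moments, and use (d) for the terms containing $\vartheta$ and $\kappa_3$. For each fixed record of $i$, under the deleted process and up to errors $\Pi/n$,
$$\mathbf E|\mathcal N-1|\le\frac{C\ell^{1.55}}{\sqrt n},\qquad\mathbf E|\delta_a|\le\frac{C\beta\ell^{0.55}}{\sqrt n},\qquad\mathbf E|\delta_{aa'}|\le\frac{C\beta^2\ell^{-0.8}}{\sqrt n},\qquad\mathbf E|\delta_{aa'a''}|\le\frac\Pi n.\tag{22}$$
By (8), if the record has $N$ updates, then
$$\mathbf E|W-1|\le C(1+N)^3\ell^{1.55}/\sqrt n.\tag{23}$$

For a record with $N$ updates by time $t$, let $\xi_1$ be the first adopted spin. Then $\Delta(t)=\Delta(\varphi^0)+\Delta(\varphi^1)+\Delta(\varphi^2)$, where
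$$\varphi^0=-\chi S(0)\mathbf 1_{N\ge1},\qquad\varphi^1=\chi\xi_1\mathbf 1_{N\ge1},\qquad\varphi^2=\chi(S(t)-\xi_1)\mathbf 1_{N\ge2}.$$
By independence, $\mathbf E|\Delta(\varphi^0)|\le\sqrt{t_1/n}$.

*First updates.* In the filtration of the records, $\frac1n\sum_i\varphi^1_i$ is a martingale of variance at most $t_1/n$, plus
$$\int_0^t\frac1n\sum_{i\text{ not yet updated}}x_i\,\mathbf E[\tanh\beta h_i(\tau)\mid\text{records before }\tau]\,d\tau.$$
Condition also on $G-i$. Since $\tanh$ is a difference of two of the functions $q_a$, expansion (8) applies with $N=1$. The Gaussian there has variance $\beta^2(1-1/n)$, so the $k$th derivative of $\tanh$ has expectation $O(\min\{1,\beta^{-k}\})$.

By (22) and (9), each conditional expectation in the integral is therefore within $C\ell^{0.55}/\sqrt n$, in mean, of its value for a test vertex with the same color and initial spin. For each of the four choices of color and initial spin, the vertices not yet updated form a fraction $e^{-\tau}/4$ of all vertices, with mean error $O(n^{-1/2})$. Hence
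$$\mathbf E|\Delta(\varphi^1)|\le C\big(\sqrt{t_1}+t_1\ell^{0.55}\big)/\sqrt n\le C\ell^{-0.35}/\sqrt n.$$

*Later updates.* Apply (10) to $\varphi=\varphi^2$. Take $\psi(z)$ to be $z/z_0$ truncated to $[-1,1]$, where $z_0=(\ell n)^{-1/2}$. Then $|\Delta|\le z_0+\Delta\psi(\Delta)$.

We have $|\varphi_i-Q^i\varphi|\le2\cdot\mathbf 1_{N_i\ge2}+t_1^2$. By (9), both $|\Delta-\Delta^i|$ and $|Q_{x_i}\varphi-Q^i\varphi|$ are $O(\ell^{0.2}(1+N_i)/n)$. Passing from the first line of (10) to the second thus costs $O(t_1^2\ell^{0.2}/(nz_0))+\Pi/n$, which is $O(z_0)$. By (23), the second line is at most
$$C\,\mathbf E\big[4^{N_i}(1+N_i)^3(\mathbf 1_{N_i\ge2}+t_1^2)\big]\frac{\ell^{1.55}}{\sqrt n}\le\frac{Ct_1^2\ell^{1.55}}{\sqrt n}\le\frac{C\ell^{-1/4}}{\sqrt n}.\qquad\blacksquare$$

**Lemma 6.3** *With probability $1-o(1)$, the trajectory is typical and has the following property. If it is confined, then $m\ge-\varepsilon$ on $[0,t_1]$ and*
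$$\bar m(t_1)\ge n^{-1/2}\exp(c\ell^{0.1}).$$

**Proof** By Corollary 3.4, the central limit theorem and Claim 6.2, with probability $1-o(1)$ the trajectory is typical and
$$m(0)\ge\ell^{-0.02}/\sqrt n,\qquad g\ell^{0.1}\int_0^{t_1}|\Delta(s)|\,ds\le\ell^{-0.03}/\sqrt n.\tag{24}$$
Suppose it is also confined. Let $H_\theta$ and $R_\theta$ be the field and response of a test vertex whose color is replaced by $\theta\in[-1,1]$. Integrating (4) over $\theta$ gives
$$Q[\chi S(t)]=\int_0^t\Gamma(t,s)m(s)\,ds,\qquad\Gamma=\frac{\beta\lambda}2\int_{-1}^1R_\theta\,d\theta.$$

For $s\le t\le t_1$, the ratio of $R_\theta(t,s)$ to $Q\operatorname{sech}^2\beta H_\theta(s)$ lies between $2e^{-t_1}-1$ and 1. Before the first update, $|\Xi(s)|$ is deterministic, and it is at most 3 because $\|\Xi(s)\|_2\le2$. On that event $\operatorname{sech}^2\beta H_\theta(s)$ has mean of order $\min\{1,1/\beta\}$. The complementary event has probability at most $t_1\le\ell^{0.1}\min\{1,1/\beta\}$. Therefore
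$$cg\le\Gamma(t,s)\le Cg\ell^{0.1}.$$
The same lower estimate shows that $\gamma(s)\ge cg\,m(s)$ when $s\le t_1$ and $m(s)\ge0$.

The function $\widetilde m=m-\Delta$ is continuous. By (24) it satisfies
$$\widetilde m(t)\ge\tfrac12m(0)+\int_0^t\Gamma(t,s)\widetilde m(s)\,ds.$$
So it stays positive, and $\widetilde m(t)\ge\frac12m(0)e^{cgt}$. Also $|\Delta(t)|\le\varepsilon$, by (b) at times 0 and $t$. Thus $m\ge-\varepsilon$ on $[0,t_1]$, and $m\ge n^{-1/2}\exp(c\ell^{0.1})$ on $[t_1/2,t_1]$. Where $m<0$ we have $\gamma\ge\beta\lambda m\ge-\varepsilon$. Integrating $\gamma$ gives the bound on $\bar m(t_1)$. ■

### 6.2 Moderate overlap

The factor $\exp(c\ell^{0.1})$ exceeds every power of $\log n$, so the errors $\varepsilon$ can now be absorbed.

**Lemma 6.4** *The trajectory is confined with probability $o(1)$.*

**Proof** Suppose a confined trajectory satisfies the conclusion of Lemma 6.3. We show that, for $t\ge t_1$ and as long as $m\ge\bar m/2$ has held on $[t_1,t)$,
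$$\log\bar m(t)\ge\log\bar m(t_1)+100\,t-C\log\log n.\tag{25}$$
On such an interval $\bar m'\ge-\bar m$, so both $\bar m$ and $m$ are positive.

If $\beta<1$, then $\|\beta H\|_2\le C$ by (13), and $\beta\lambda m\le u^*$. So $\gamma\ge cg\,m$, and (25) follows because $g\to\infty$.

Now let $\beta\ge1$. Assign to each integer $1\le i\le t^*$ an index $j$ that maximizes $\Phi_je^{-|i-j|/4}$. By the triangle inequality $j$ is a peak. Since $\Phi_i\ge\beta^{-2}$,
$$|i-j|\le4\log(\beta^2\Phi_j)=O(\log\log n).$$
In particular, at most $C\beta\sqrt{\Phi_j}$ integers are assigned to $j$. Hence
$$\sum_{\text{peaks }j\le t-1}\beta\sqrt{\Phi_j}\ge c\,(t-C\log\log n)_+.$$
Since $(\log\bar m)'=\gamma/\bar m-1$, Lemma 5.1 gives
$$\log\bar m(t)\ge\log\bar m(t_1)-t+c\,\frac\lambda\beta\,(t-C\log\log n)_+.$$
By (2), this implies (25) once $C_0$ is large enough.

Inequality (25) keeps $\bar m(t)\ge\bar m(t_1)/\Pi$, which is far larger than $\varepsilon$. Claim 4.2 then gives $m(t)\ge\frac34\bar m(t)$. By right-continuity, the condition $m\ge\bar m/2$ never fails. So (25) holds at $t^*$, where it gives $\bar m(t^*)\ge\sqrt n$. This is impossible, since $\gamma\le1$. ■

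### 6.3 Large overlap

The last regime uses a drift argument of a familiar kind; compare [10, 15].

Put $Y^\circ=Y-\lambda xx^{\mathsf T}/n$. A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by 1 has operator norm $O(\sqrt n)$ with probability $1-o(1)$ [19, Section 4.4]. Also $\lambda^2\ge8C_0\log n$ by (2). Together with Hoeffding's inequality, these facts show that with probability $1-o(1)$,
$$\|Y^\circ\|\le C_3,\qquad\min_ix_i(Yx)_i\ge0.9\lambda,\tag{26}$$
where $C_3$ depends only on $\eta$. We fix $u^*=\max\{20C_3,10\}$.

**Lemma 6.5** *Suppose $G$ satisfies (26). Then the planted bisection is the unique minimum bisection. From any state with $m\ge u^*/g$, the process reaches it within $10n+3n\log n$ steps, with probability $1-o(1)$.*

**Proof** Let $U$ be the set on which $\sigma$ and $x$ differ, and let $x_U$ be $x$ with the coordinates outside $U$ set to zero. For $0<|U|\le n/2$,
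$$\frac{\operatorname{cost}(\sigma)-\operatorname{cost}(x)}{s_0\sqrt n}=x_U^{\mathsf T}Yx-x_U^{\mathsf T}Yx_U\ge|U|\,(0.9\lambda-\lambda/2-C_3)>0.$$
Since $\sigma$ and $-\sigma$ have the same cost, this proves uniqueness.

Suppose $m\ge u^*/(2g)$. We have $x_ih_i=\lambda m+x_i(Y^\circ\sigma)_i$. By (26), this is at least $\lambda m/2$ for all but $0.04n$ vertices. For those vertices $\beta x_ih_i\ge u^*/4\ge2.5$. So the average of $x_i\tanh\beta h_i$ is at least $0.9$, and one step increases $m$ by at least $(0.9-m)/n$ in expectation.

Each step changes $m$ by at most $2/n$, and $u^*/g\ge1/\Pi$. By Azuma's inequality, with probability $1-o(1)$ the overlap reaches $0.8$ within $10n$ steps, and then stays above $0.7$ for $n^2$ steps.

When $m\ge0.7$ we have $2|U|/n\le0.3$, and so
$$x_ih_i=x_i(Yx)_i-2\lambda|U|/n-2x_i(Y^\circ x_U)_i\ge0.6\lambda-2|(Y^\circ x_U)_i|.$$
This is at least $\lambda/2$ for all but $400C_3^2|U|/\lambda^2\le|U|/2$ vertices. A vertex with $x_ih_i\ge\lambda/2$ is misplaced by an update with probability at most $e^{-\beta\lambda}\le n^{-2}$. The expected size of $U$ after one step is therefore at most
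$$\Big(1-\frac1{2n}\Big)|U|+n^{-2}.$$
After $3n\log n$ steps, the expectation of $|U|$ on the event that $m$ has stayed above $0.7$ is $O(n^{-1/2})$. So $U$ is then empty with probability $1-o(1)$. ■
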